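\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bt}{\mathbf{t}}

\begin{document}

\title{A Direct Proof of Asymptotic Normality for Nonparametric Effects\\ in Clustered Pre-Post Factorial Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In factorial designs with pre-post measurements, nonparametric relative effects describe treatment and time differences without requiring a metric scale. Harrar and Cui showed that the rank estimator of these effects is asymptotically normal when the data are clustered and some clusters are seen in one period only. The established route to such a result is an asymptotic equivalence theorem followed by a central limit theorem. In this article, a proof that needs neither is given. The $n$ clusters are put into the estimator one at a time, and each multiplies the characteristic function by a Gaussian factor up to an error of order $n^{-3/2}$. The only variance that has to be bounded is that of an empirical distribution function at a fixed point. The original assumptions are kept, so that ties, arbitrary dependence within clusters and singular or non-convergent covariance matrices are all covered. The same variance bound also gives the consistency of the original covariance estimator.
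\end{abstract}

\textbf{keywords}: Characteristic function, Clustered data, Lindeberg replacement, Missing data, Nonparametric relative effect

\section{Introduction}

Many trials record an ordinal outcome several times on each participant, before and after an intervention. The records of one participant form a cluster of dependent observations, and a whole period may be missing from it. Since means have little meaning on such a scale, groups and periods are compared through the Wilcoxon-Mann-Whitney effect $P(X<Y)+\frac12P(X=Y)$.

\citet{BKPP} developed inference on averages of these effects in factorial designs, and \citet{CKH} treated one group of partially complete clusters. The main theorem of \citet[Theorem 4.1]{HC} combines the two settings. It states that the estimated effect size vector is asymptotically normal with a specified covariance matrix. Factorial designs with clustered data were studied further by \citet{RSZK}, and randomly missing observations by \citet{DKAS}.

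The proof of \citet{HC} has two stages. First, the estimator is replaced by a linear statistic. This is the asymptotic equivalence theorem, for which they refer to \citet{CKH}. It says that the remainders
\begin{equation}\label{eq:remainder}
\sqrt N\int(\widehat F_b-F_b)\,d(\widehat F_a-F_a)
\end{equation}
are negligible, where the empirical distribution functions $\widehat F_a$ and $\widehat F_b$ may share clusters. The second moment of \eqref{eq:remainder} is a sum over four cluster indices, to be sorted according to which indices coincide. Second, Lindeberg's theorem, the Cram\'er--Wold device and the delta method are applied to the linear statistic. The projection method of \citet{Hoeffding} has the same two stages, including the recent version for clustered data by \citet{Tsyawo}. For identically distributed subjects within groups, one can instead use empirical process theory and the functional delta method \citep{DFP}.

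Our aim is to prove the theorem in one stage, without estimating \eqref{eq:remainder}. Two known ideas are used. One is to move from the true distribution to the empirical distribution by inserting one observation at a time and linearizing at the current point. This is the decomposition (1.1) of \citet{JT}, who combine it with the martingale central limit theorem for general functionals of an i.i.d.\ sample; \citet{FJ} extend their work beyond identical distributions. An earlier relative, under the null hypothesis, is the use of sequential ranks by \citet{Mason}. The other idea is the term-by-term Taylor expansion of \citet{Lindeberg}, which is also classical for martingales \citep{HH}. We insert whole clusters and apply the Taylor expansion to the rank estimator itself. Because relative effects are quadratic in the distribution functions, the errors of the single steps can simply be added. No theorem from these works is used, and the only limit theorem we quote is L\'evy's continuity theorem.

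Section \ref{sec:example} explains the idea on an example, and Section \ref{sec:model} states the model. The proof is in Sections \ref{sec:estimator} and \ref{sec:distribution}. Sections \ref{sec:structure} and \ref{sec:covest}, which it does not depend on, recover the covariance formulas of \citet{HC} and the consistency of their estimator. Section \ref{sec:discussion} concludes.

\section{Motivating Example}\label{sec:example}

In the three-arm wood smoke trial analyzed by \citet{HC}, a cluster consists of the quality of life scores of one child. The arms have $37$, $13$ and $35$ children seen in both periods. They have $3$, $2$ and $7$ children seen only before the intervention, and $0$, $0$ and $1$ seen only after it, the single child being in the second arm. Several of these nine classes are tiny or empty, so it is natural to argue child by child and not class by class.

Imagine that every record is sealed, and that each sealed score is represented by the distribution it was drawn from. The effects computed at this point are the true effects. Once all records are opened, they are the estimated effects. Opening one record changes the effects according to how that child's scores are placed in the current distributions. The current distributions are close to the true ones, so the change has nearly the same mean and variance whatever the earlier records contained. This is all that a normal limit requires.

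\section{Nonparametric Model}\label{sec:model}

\subsection{Statistical Model}

There are $T$ intervention groups and two periods. A pair $a=(j,l)$ of a group and a period is called a \emph{cell}, and the cells are numbered $1,\dots,2T$ lexicographically. Group $j$ has $n_j^{(c)}$ complete clusters, observed in both periods, and $n_{jl}$ incomplete clusters observed in period $l$ only.

We list all $n$ clusters of the design in one sequence $k=1,\dots,n$, in any order. Cluster $k$ has the observations $X_{akv}$, $v=1,\dots,m_{ak}$, in cell $a$. The sizes $m_{ak}$ are nonrandom, and $m_{ak}=0$ if the cluster is not observed in that cell. Put $N_a=\sum_km_{ak}$ and $N=\sum_aN_a$. Different clusters are independent, and all observations in cell $a$ have the normalized distribution function
\[
F_a(x)=\E\,c(x-X_{akv}),
\]
where $c(u)$ equals $0$, $\frac12$ or $1$ according as $u<0$, $u=0$ or $u>0$. The joint distribution within a cluster is otherwise arbitrary and may differ between clusters. The following are the assumptions of \citet{HC}.

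\begin{assumption}\label{as:sample}
$\min_{j,l}(n_j^{(c)}+n_{jl})\to\infty$, and $n/(n_j^{(c)}+n_{jl})\le N_0<\infty$ for all $j$ and $l$.
\end{assumption}

\begin{assumption}\label{as:cluster}
$m_{ak}\le M<\infty$ for all $a$ and $k$.
\end{assumption}

Since $N_a\ge n/N_0$, they imply
\begin{equation}\label{eq:sizes}
N\le 2Mn\qquad\text{and}\qquad m_{ak}/N_a\le\varepsilon:=MN_0/n .
\end{equation}
Throughout, $O(\cdot)$ denotes a bound that holds for every outcome of the data. Its constant depends only on $T$, $M$, $N_0$ and, where it appears, a fixed vector $\bt$. The Euclidean norm of a vector or matrix is written $|\cdot|$.

\subsection{Relative Effects}

For a vector of functions $\bH=(H_1,\dots,H_{2T})^\top$, let $\overline H=(2T)^{-1}\sum_aH_a$. Integrals involving vectors are taken entry by entry. With $\bF=(F_1,\dots,F_{2T})^\top$, the pairwise effects and the effect size vector are
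\[
w_{ba}=\int F_b\,dF_a\qquad\text{and}\qquad\bp=\int\overline F\,d\bF .
\]
We identify a finite signed measure $\mu$ with the function $H(x)=\int c(x-y)\,\mu(dy)$. If $K$ corresponds to $\nu$ in the same way, then Fubini's theorem and $c(u)+c(-u)=1$ give
\begin{equation}\label{eq:parts}
\int H\,dK+\int K\,dH=\mu(\R)\,\nu(\R),
\end{equation}
with or without ties. In particular, $w_{ab}+w_{ba}=1$.

\section{Asymptotic Theory}

\subsection{Estimator of the Effect Size Vector}\label{sec:estimator}

The estimators are
\[
\widehat F_a(x)=\frac1{N_a}\sum_{k=1}^n\sum_{v=1}^{m_{ak}}c(x-X_{akv}),\qquad
\widehat w_{ba}=\int\widehat F_b\,d\widehat F_a,\qquad
\widehat\bp=\int\overline{\widehat F}\,d\widehat\bF .
\]
Thus $\widehat\bF=\bF+\bD_1+\dots+\bD_n$, where $\bD_k$ depends on cluster $k$ alone and has the entries
\[
D_{ak}(x)=\frac1{N_a}\sum_{v=1}^{m_{ak}}\{c(x-X_{akv})-F_a(x)\}.
\]
For fixed $a$ and $x$, these variables are independent, centered and bounded by $\varepsilon$. Hence, for every set $I$ of clusters,
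\begin{equation}\label{eq:variance}
\E\Big\{\sum_{k\in I}D_{ak}(x)\Big\}^2\le n\varepsilon^2=O(n^{-1}).
\end{equation}
As a signed measure, $D_{ak}$ has total mass zero. For a nonrandom bounded Borel function $f$, the variable
\begin{equation}\label{eq:integral}
\int f\,dD_{ak}=\frac1{N_a}\sum_{v=1}^{m_{ak}}\Big\{f(X_{akv})-\int f\,dF_a\Big\}
\end{equation}
has mean zero. By the triangle inequality, its absolute value is at most $2\varepsilon\sup|f|$, and its mean absolute value is at most $2\varepsilon\int|f|\,dF_a$.

\subsection{Asymptotic Distribution}\label{sec:distribution}

Define the \emph{score} of cluster $k$ at $\bH$ by
\[
\bL_k(\bH)=\sqrt N\Big(\int\overline H\,d\bD_k-\int\bH\,d\overline D_k\Big).
\]
It is linear in $\bH$. Let $\bH$ be nonrandom with Borel entries bounded by $1$. Since $\sqrt N\varepsilon=O(n^{-1/2})$, the three properties of \eqref{eq:integral} become
\begin{equation}\label{eq:score}
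\E\,\bL_k(\bH)=\mathbf 0,\qquad|\bL_k(\bH)|=O(n^{-1/2}),\qquad
\E|\bL_k(\bH)|=O(n^{-1/2})\sum_{a,b}\int|H_b|\,dF_a .
\end{equation}

The covariance matrix in \citet{HC} is defined through the variables
\begin{equation}\label{eq:Z}
Z_{ba}=\int F_b\,d\widehat F_a-\int F_a\,d\widehat F_b+1-2w_{ba}
=\sum_{k=1}^n\Big(\int F_b\,dD_{ak}-\int F_a\,dD_{bk}\Big),
\end{equation}
where the second equality uses $1-2w_{ba}=w_{ab}-w_{ba}$. Let $\bZ$ stack the columns of the matrix $(Z_{ba})$, and let $\mathbf E_{2T}=(2T)^{-1}\mathbf 1_{2T}^\top\otimes\mathbf I_{2T}$. Entry $a$ of $\mathbf E_{2T}\bZ$ is $(2T)^{-1}\sum_bZ_{ab}$, so that $\sqrt N\,\mathbf E_{2T}\bZ=-\sum_k\bL_k(\bF)$. By independence of the clusters, their matrix is
\begin{equation}\label{eq:V}
\bV:=\mathbf E_{2T}\,\mathrm{Cov}(\sqrt N\bZ)\,\mathbf E_{2T}^\top=\sum_{k=1}^n\E\big\{\bL_k(\bF)\bL_k(\bF)^\top\big\}.
\end{equation}
It is bounded, by \eqref{eq:score}. However, it need not converge as $n$ grows, and it is singular because the entries of a score sum to zero. The statement below allows for both features.

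\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:sample} and \ref{as:cluster}, for every $\bt\in\R^{2T}$,
\begin{equation}\label{eq:cf}
\E\exp\{\ii\,\bt^\top\sqrt N(\widehat\bp-\bp)\}=\exp(-\tfrac12\bt^\top\bV\bt)+O(n^{-1/2}).
\end{equation}
Consequently, $\sqrt N(\widehat\bp-\bp)$ is asymptotically $\mathcal N(\mathbf 0,\bV)$: for every bounded continuous function $g$ on $\R^{2T}$,
\[
\E\,g\big(\sqrt N(\widehat\bp-\bp)\big)-\int g\,d\mathcal N(\mathbf 0,\bV)\to0 .
\]
\end{theorem}

\begin{proof}
Insert the clusters one at a time, by setting
\[
\bF^{(k)}=\bF+\bD_1+\dots+\bD_k\qquad\text{and}\qquad
S_k=\sqrt N\,\bt^\top\Big(\int\overline F^{(k)}d\bF^{(k)}-\bp\Big).
\]
Then $S_0=0$ and $S_n=\bt^\top\sqrt N(\widehat\bp-\bp)$. Each $F_a^{(k)}$ is a convex combination of $F_a$ and shifts of $c$, so it takes values in $[0,1]$.

Expand the integral in $S_k$ using $\bF^{(k)}=\bF^{(k-1)}+\bD_k$. Since $\overline D_k$ has mass zero, \eqref{eq:parts} gives $\int\overline D_k\,d\bF^{(k-1)}=-\int\bF^{(k-1)}d\overline D_k$, so the two cross terms form a score. The entries of the quadratic term $\int\overline D_k\,d\bD_k$ are bounded by $2\varepsilon^2$. Therefore
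\begin{equation}\label{eq:step}
S_k-S_{k-1}=\bt^\top\bL_k(\bF^{(k-1)})+O(n^{-3/2})=\xi_k+\delta_k+O(n^{-3/2}),
\end{equation}
where $\xi_k=\bt^\top\bL_k(\bF)$ and $\delta_k=\bt^\top\bL_k(\bF^{(k-1)}-\bF)$.

Condition on the first $k-1$ clusters. This fixes $S_{k-1}$ and $\bF^{(k-1)}$ and leaves the law of cluster $k$ unchanged. By \eqref{eq:score}, both $\xi_k$ and $\delta_k$ have conditional mean zero and are $O(n^{-1/2})$. By the last part of \eqref{eq:score}, followed by \eqref{eq:variance},
\begin{equation}\label{eq:delta}
\E|\delta_k|=O(n^{-1/2})\sum_{a,b}\int\E\big|F_b^{(k-1)}(x)-F_b(x)\big|\,dF_a(x)=O(n^{-1}).
\end{equation}

Taylor's formula, together with $(\xi_k+\delta_k)^2=\xi_k^2+\delta_k(2\xi_k+\delta_k)$, turns \eqref{eq:step} into
\[
e^{\ii(S_k-S_{k-1})}=1+\ii(\xi_k+\delta_k)-\tfrac12\xi_k^2+O\big(n^{-1/2}|\delta_k|+n^{-3/2}\big).
\]
Multiply by $e^{\ii S_{k-1}}$ and take expectations. The linear term vanishes, $\xi_k$ is independent of $S_{k-1}$, and \eqref{eq:delta} bounds the error. With $\sigma_k^2=\E\xi_k^2=O(n^{-1})$, we obtain
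\begin{equation}\label{eq:recursion}
\E e^{\ii S_k}=(1-\tfrac12\sigma_k^2)\,\E e^{\ii S_{k-1}}+O(n^{-3/2})
=e^{-\sigma_k^2/2}\,\E e^{\ii S_{k-1}}+O(n^{-3/2}).
\end{equation}
Iterate over $k=1,\dots,n$. The factors $e^{-\sigma_k^2/2}$ are at most $1$, so the total error is $O(n^{-1/2})$. Since $\sum_k\sigma_k^2=\bt^\top\bV\bt$ by \eqref{eq:V}, this proves \eqref{eq:cf}.

Finally, every subsequence has a further subsequence along which the bounded matrices $\bV$ converge, say to $\bV_0$. L\'evy's continuity theorem states that pointwise convergence of characteristic functions to that of a given law implies weak convergence to this law \citep[Theorem 2.13]{vdV}. Along the further subsequence, both $\mathcal N(\mathbf 0,\bV)$ and the law of $\sqrt N(\widehat\bp-\bp)$ therefore converge to $\mathcal N(\mathbf 0,\bV_0)$. This proves the last assertion.
\end{proof}

\subsection{Structure of the Covariance Matrix}\label{sec:structure}

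Formula \eqref{eq:V} is already explicit. To relate it to Section 4.3 of \citet{HC}, put
\[
U_{bak}=\int F_b\,dD_{ak}=\frac1{N_a}\sum_{v=1}^{m_{ak}}\{F_b(X_{akv})-w_{ba}\}.
\]
Entry $a$ of $\bL_k:=\bL_k(\bF)$ is $\sqrt N(2T)^{-1}\sum_b(U_{bak}-U_{abk})$, and \eqref{eq:Z} gives
\begin{equation}\label{eq:covZ}
\mathrm{Cov}(Z_{ba},Z_{b'a'})=\sum_{k=1}^n\E\big(U_{abk}U_{a'b'k}-U_{abk}U_{b'a'k}-U_{bak}U_{a'b'k}+U_{bak}U_{b'a'k}\big).
\end{equation}
In their notation, the sum over the complete clusters is $C_1-C_2-C_5+C_6$, and the sum over the incomplete clusters is $C_{11}-C_{12}-C_{15}+C_{16}$. Their case distinctions record two facts: $U_{bak}=0$ when $m_{ak}=0$, and the four products cancel when $a=b$ or $a'=b'$.

\subsection{Estimation of the Asymptotic Covariance Matrix}\label{sec:covest}

Let $\widehat U_{bak}=N_a^{-1}\sum_v\{\widehat F_b(X_{akv})-\widehat w_{ba}\}$, and form $\widehat\bL_k$ from the $\widehat U$'s as $\bL_k$ is formed from the $U$'s. Divide the clusters into $3T$ classes according to their group and the periods in which they are observed. If the class of cluster $k$ has $\nu\ge2$ members, put $\lambda_k=\nu/(\nu-1)$. The estimator in Section 4.4 of \citet{HC} replaces each expected product in \eqref{eq:covZ} by $\lambda_k$ times the corresponding product of $\widehat U$'s. By bilinearity, it equals
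\[
\widehat\bV_N=\sum_{k=1}^n\lambda_k\widehat\bL_k\widehat\bL_k^\top .
\]
Their formula is undefined for a class with one member. For such a class we allow any $\lambda_k\in[0,2]$. The next result contains their Theorem 4.2.

\begin{theorem}\label{thm:cov}
Under Assumptions \ref{as:sample} and \ref{as:cluster}, $\E|\widehat\bV_N-\bV|^2=O(n^{-1})$.
\end{theorem}

\begin{proof}
Write $\|Y\|_2=(\E|Y|^2)^{1/2}$. An observation $X=X_{akv}$ is independent of the clusters $h\ne k$. Conditioning on $X$ and using \eqref{eq:variance},
\[
\|\widehat F_b(X)-F_b(X)\|_2\le\varepsilon+\Big\|\sum_{h\ne k}D_{bh}(X)\Big\|_2=O(n^{-1/2}).
\]
Next, $\widehat w_{ba}-w_{ba}=\int(\widehat F_b-F_b)\,d\widehat F_a+\sum_kU_{bak}$. The integral is an average of the differences just bounded, and the sum has $n$ independent centered terms of size $O(n^{-1})$. Hence $\|\widehat w_{ba}-w_{ba}\|_2=O(n^{-1/2})$. By \eqref{eq:sizes}, it follows that $\|\widehat U_{bak}-U_{bak}\|_2=O(n^{-3/2})$ and $\|\widehat\bL_k-\bL_k\|_2=O(n^{-1})$. Also, $|\bL_k|$ and $|\widehat\bL_k|$ are $O(n^{-1/2})$. Now write
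\[
\widehat\bV_N-\bV=\sum_k(\lambda_k-1)\widehat\bL_k\widehat\bL_k^\top
+\sum_k\big(\widehat\bL_k\widehat\bL_k^\top-\bL_k\bL_k^\top\big)
+\sum_k\big\{\bL_k\bL_k^\top-\E(\bL_k\bL_k^\top)\big\}.
\]
The first sum is $O(n^{-1})$, because each class contributes at most $2$ to $\sum_k|\lambda_k-1|$. The second has $n$ terms of $\|\cdot\|_2$-norm $O(n^{-3/2})$. The third has $n$ independent centered terms of size $O(n^{-1})$. Thus $\|\widehat\bV_N-\bV\|_2=O(n^{-1/2})$.
\end{proof}

\section{Discussion and Conclusion}\label{sec:discussion}

With $\delta_k=0$, recursion \eqref{eq:recursion} is the textbook proof of the central limit theorem for bounded independent summands. The whole additional cost of treating the rank estimator is the expansion \eqref{eq:step} and the bound \eqref{eq:delta}. These take the place of the asymptotic equivalence theorem. The saving comes from the order of the comparisons. At each step, the new cluster is compared with functions that are independent of it, while its comparison with itself is bounded deterministically. No covariance between two pairs of clusters is ever computed, and complete and incomplete clusters need no separate treatment. In contrast to the martingale route, there is also no sum of conditional variances whose convergence must be shown.

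The linear approximation of $\widehat\bp$ can still be read off if it is wanted. The $\delta_k$ are uncorrelated, since each has conditional mean zero given the earlier clusters, and $\E\delta_k^2=O(n^{-1/2})\,\E|\delta_k|=O(n^{-3/2})$. Summing \eqref{eq:step} therefore gives $\E(S_n-\sum_k\xi_k)^2\to0$.

The constants in both theorems do not involve the distributions of the data, which may thus change with $n$, as they do under local alternatives. Moreover, the proof of Theorem \ref{thm:main} uses the design only through $N=O(n)$ and $m_{ak}/N_a=O(n^{-1})$. It applies unchanged to any fixed number of periods and any nonrandom missingness pattern with these two properties. The rate in \eqref{eq:cf} concerns characteristic functions at a fixed argument. We do not claim a Berry--Esseen bound, nor any result on the small-sample approximation of the ANOVA-type statistic.

\begin{thebibliography}{99}

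\bibitem[Brunner et~al.(2017)]{BKPP}
Brunner, E., F.~Konietschke, M.~Pauly, and M.~L. Puri (2017).
Rank-based procedures in factorial designs: Hypotheses about non-parametric treatment effects.
\emph{Journal of the Royal Statistical Society, Series B} 79(5), 1463--1485.

\bibitem[Cui et~al.(2020)]{CKH}
Cui, Y., F.~Konietschke, and S.~W. Harrar (2020).
The nonparametric Behrens--Fisher problem in partially complete clustered data.
\emph{Biometrical Journal} 63(1), 148--167.

\bibitem[Dobler et~al.(2020)]{DFP}
Dobler, D., S.~Friedrich, and M.~Pauly (2020).
Nonparametric MANOVA in meaningful effects.
\emph{Annals of the Institute of Statistical Mathematics} 72(4), 997--1022.

\bibitem[Dobler et~al.(2026)]{DKAS}
Dobler, D., J.-T. Kuhn, L.~Amro, and P.~Sattler (2026).
Quasi-randomization inference for multivariate Mann--Whitney effects: potential finite-sample validity and random missingness.
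arXiv:2609.07435.

\bibitem[Flenghi and Jourdain(2022)]{FJ}
Flenghi, R. and B.~Jourdain (2022).
Central limit theorem over non-linear functionals of empirical measures: beyond the iid setting.
arXiv:2204.06482.

\bibitem[Hall and Heyde(1980)]{HH}
Hall, P. and C.~C. Heyde (1980).
\emph{Martingale Limit Theory and Its Application}. New York: Academic Press.

\bibitem[Harrar and Cui(2021)]{HC}
Harrar, S.~W. and Y.~Cui (2021).
Nonparametric method for clustered data in pre-post factorial design.
arXiv:2104.04966.

\bibitem[Hoeffding(1948)]{Hoeffding}
Hoeffding, W. (1948).
A class of statistics with asymptotically normal distribution.
\emph{Annals of Mathematical Statistics} 19(3), 293--325.

\bibitem[Jourdain and Tse(2020)]{JT}
Jourdain, B. and A.~Tse (2020).
Central limit theorem over non-linear functionals of empirical measures with applications to the mean-field fluctuation of interacting diffusions.
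arXiv:2002.01458.

\bibitem[Lindeberg(1922)]{Lindeberg}
Lindeberg, J.~W. (1922).
Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung.
\emph{Mathematische Zeitschrift} 15, 211--225.

\bibitem[Mason(1981)]{Mason}
Mason, D.~M. (1981).
On the use of a statistic based on sequential ranks to prove limit theorems for simple linear rank statistics.
\emph{Annals of Statistics} 9(2), 424--436.

\bibitem[Rubarth et~al.(2022)]{RSZK}
Rubarth, K., P.~Sattler, H.~G. Zimmermann, and F.~Konietschke (2022).
Estimation and testing of Wilcoxon--Mann--Whitney effects in factorial clustered data designs.
\emph{Symmetry} 14(2), 244.

\bibitem[Tsyawo(2026)]{Tsyawo}
Tsyawo, E.~S. (2026).
Limit theory for U-statistics under clustered and weakly dependent data.
arXiv:2608.18443.

\bibitem[van~der Vaart(1998)]{vdV}
van~der Vaart, A.~W. (1998).
\emph{Asymptotic Statistics}. Cambridge: Cambridge University Press.

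\end{thebibliography}

\end{document}
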